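\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\begin{document}
\def\R{{\cal R}}
\def\eps{\varepsilon}

\title{Loss of Zipf's Law in Codes Evolving by Stepwise Minimum Discrimination under Regular Entropy Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zipf's law has been attributed to the growth of a code that changes as little as possible, in the Kullback-Leibler sense, while its entropy keeps pace with the logarithm of the number $n$ of signals. We solve this variational problem with the entropy imposed as a constraint at each step. If the entropy grows regularly as $\nu\ln n$, $0<\nu<1$, Zipf's law is lost from every initial code. The signal of rank $i$ acquires a Gibbs weight, with energy $i^{1/(1-\nu)+o(1)}$ and temperature $n^{\nu/(1-\nu)+o(1)}$. The only possible nondegenerate limit profile is $\exp(-x^{1/(1-\nu)})$, a half-Gaussian at $\nu=1/2$, and we prove that it attracts an open set of sufficiently large initial codes. The same results hold for R\'enyi divergences of every finite positive order.
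\end{abstract}

\maketitle

\section{Introduction}

When the words of a text are sorted by frequency, the probability of the $i$-th one is close to
\[
q(i)\propto i^{-1}.
\]
Zipf ascribed this regularity to a compromise between a speaker, who prefers few words, and a hearer, who prefers unambiguous ones \cite{Zipf}. His idea has received several information-theoretic formulations \cite{Harremoes,Ferrer}. For codes of fixed size, however, the compromise is not enough. Typical optimal codes of the model of \cite{Ferrer} are not Zipfian, and equality of the two efforts does not force a power law \cite{Prokopenko,Dickman}.

Corominas-Murtra, Fortuny and Sol\'e \cite{CFS}, building on \cite{CS}, proposed that the missing ingredient is evolution. Their code acquires one signal per step. The balance of efforts keeps the entropy of its signal distribution $q_n$ near $\nu\ln n$, with $0<\nu<1$. Successive codes are linked by Kullback's {\em Minimum Discrimination Information Principle} ($MDIP$) \cite{Kullback}, which asks that $D(q_{n-1}\|q_n)$ be minimal. From this they obtain the rescaling rule
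\begin{equation}
q_n(i)=q_{n-1}(i)/\lambda_n\qquad(i<n),
\label{rescale}
\end{equation}
and argue that Zipf's law follows. The same rule underlies a later theory of open-ended evolution \cite{CSS}.

The Lagrangian behind eq.~(\ref{rescale}) contains only the normalization. The entropy condition is imposed afterwards, on the family (\ref{rescale}). This family is optimal if the probability of the new signal is prescribed, but what the balance of efforts prescribes is an entropy. It is therefore natural to ask {\em which code evolves if each step is the smallest change that attains the required entropy}. A single step of this kind is related to Brand's entropic estimator, whose stationarity equation is solved by the Lambert function \cite{Brand}. To our knowledge, its iteration on a growing alphabet has not been studied.

We show that the answer is far from Zipf's law. If the entropy increments are regular, in the sense of eq.~(\ref{schedule}) below, then from every initial code
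\[
\ln\frac{q_n(1)}{q_n(i)}=\left(\frac{i}{n^{\nu}}\right)^{1/(1-\nu)}n^{o(1)}
\]
for all signals added during the evolution. This holds even for a code that starts from Zipf's law and is given exactly the entropies of Zipf's law. We also identify the only possible limit profile, including its constants, and prove that it is locally stable. We do not prove that every initial code converges to this exact profile.

Section II formulates the problem and solves one step. Section III derives the scaling law for arbitrary initial codes. Section IV treats the limit profile and extends the results to R\'enyi divergences. Section V discusses the consequences.

\section{The evolution of the code under an entropy constraint}

Here we specify the growth of the entropy and reduce the $MDIP$ to a recursion with one parameter per step, eq.~(\ref{rec}). Logarithms are natural and $L=\ln n$. The letters $c,C$ denote positive constants, and estimates are meant for large $n$.

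\subsection{The constraint}

We fix an increasing sequence of entropies $h_n$ whose increments $\delta_n=h_n-h_{n-1}>0$ satisfy
\begin{equation}
n\delta_n\to\nu\in(0,1),\qquad \delta_{n+1}/\delta_n=1+O(1/n).
\label{schedule}
\end{equation}
Then $h_n/\ln n\to\nu$, which is the condition of \cite{CFS}. Some prescription for each step is needed, since a limit alone constrains no individual step. We write
\[
\alpha=\frac1{1-\nu},\qquad \kappa=\frac{\nu}{1-\nu}=\alpha-1 .
\]

Let $n_0$ be such that $h_n<\ln n$ for all $n>n_0$. An {\em initial code} is a positive, nonincreasing distribution $q_{n_0}$ on $n_0$ signals with entropy $h_{n_0}$. For $n>n_0$ we set $q_{n-1}(n)=0$ and define
\begin{equation}
q_n=\arg\min\{D(q_{n-1}\|q):\ H(q)=h_n\},
\label{problem}
\end{equation}
where $q$ ranges over distributions on $n$ signals and $D(p\|q)=\sum_i p(i)\ln(p(i)/q(i))$. The order of the arguments is that of \cite{CFS}. With the opposite order, any use of a new signal would have infinite cost.

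Besides $h_n=\nu\ln n$, two choices are of special interest. The first is the entropy of Zipf's law. With $U_n=\sum_{i\le n}1/i$, its increments are
\[
\delta_n=\frac{1}{nU_n}\Big(\ln n-\frac1{U_{n-1}}\sum_{i<n}\frac{\ln i}{i}\Big)+\ln\frac{U_n}{U_{n-1}},
\]
and they satisfy (\ref{schedule}) with $\nu=1/2$.

The second comes from the symmetry condition $H(X_s)=H(X_\Omega|X_s)$ of \cite{CFS}, where $X_s$ is the signal and $X_\Omega$ the meaning. It says that the joint entropy is $2H(q)$. For $n$ equiprobable meanings this forces $H(q)\ge\frac12\ln n$. Conversely, suppose that $H(q)\ge\frac12\ln 2n$. Represent both marginals as partitions of $[0,1]$ into intervals. Their common refinement is a coupling with fewer than $2n$ atoms, so its entropy is below $2H(q)$. The independent coupling has entropy at least $2H(q)$, and some mixture of the two gives equality. Thus, for $h_n=\frac12\ln 2n$, every competitor in (\ref{problem}) is produced by an exactly symmetric coder, whose effort is within half a bit of the least possible.

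\subsection{One step of the evolution}

We describe a code by the quantities
\[
z_n(i)=\ln\frac{q_n(1)}{q_n(i)} .
\]
For $Z>0$, let $F_Z:[0,\infty]\to[0,Z]$ be the inverse of $z\mapsto z-\ln(1-z/Z)$. It is increasing and concave, with $F_Z(0)=0$, $F_Z(\infty)=Z$ and slope below $1$. We claim that the solution of (\ref{problem}) is $z_n=F_{Z_n}(z_{n-1})$ for a unique $Z_n$. Explicitly, $z_n(n)=Z_n$ and
\begin{equation}
z_{n-1}(i)=z_n(i)-\ln\Big(1-\frac{z_n(i)}{Z_n}\Big),\quad i<n .
\label{rec}
\end{equation}

Indeed, the distribution so defined tends to the uniform one as $Z_n\to0$ and to $q_{n-1}$ as $Z_n\to\infty$. Hence some $Z_n$ gives entropy $h_n$. Denoting averages under this $q_n$ by brackets, put
\begin{align*}
m_n&=\langle z_n\rangle, & y_n&=z_n-m_n=-\ln q_n-h_n,\\
v_n&=\langle y_n^2\rangle, & \theta_n&=1/(Z_n-m_n)>0 .
\end{align*}
Exponentiating eq.~(\ref{rec}) and normalizing gives
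\begin{equation}
q_{n-1}(i)=q_n(i)\,(1-\theta_ny_n(i)),\quad i\le n .
\label{tilt}
\end{equation}
For any competitor $q$, the inequality $\ln x\ge1-1/x$ now yields
\begin{align*}
D(q_{n-1}\|q)&-D(q_{n-1}\|q_n)\ge\theta_n\sum_iq(i)y_n(i)\\
&=\theta_n\,[D(q\|q_n)+H(q)-h_n].
\end{align*}
So $q_n$ is the unique minimizer, even among all $q$ with $H(q)\ge h_n$, and $Z_n=z_n(n)$ is unique too.

Since $F_Z$ is increasing, the signal born at step $i$ keeps rank $i$ forever. Since $F_Z(z)<z$ for $z>0$, the rule (\ref{rescale}) solves (\ref{problem}) only when $q_{n-1}$ is uniform.

It remains to relate $Z_n$ to the entropy gain. Averaging $y_n$ under $q_{n-1}$ with eq.~(\ref{tilt}), and bounding $D$ by the $\chi^2$ divergence, we obtain
\begin{equation}
0\le\delta_n-\theta_nv_n=D(q_{n-1}\|q_n)\le\theta_n^2v_n .
\label{gain}
\end{equation}
Hence $0\le1/\theta_n-v_n/\delta_n\le1$. As $0\le m_n\le h_n\le L$,
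\begin{equation}
Z_n=v_n/\delta_n+O(L).
\label{Zv}
\end{equation}
This holds for any step of the form (\ref{rec}), with $\delta_n$ its entropy gain. The variance $v_n$ of the surprisal is the {\em heat capacity} of the code, in the usual thermodynamic reading of a distribution \cite{Mora}. For Zipf's law it diverges as $L^2/12$.

\section{The loss of Zipf's law}

We now follow the evolution from an arbitrary initial code. We first show that a new signal is born with a nearly exponentially small probability, and then deduce the scaling law.

\subsection{The probability of a new signal}

Our aim is the estimate
\begin{equation}
Z_n=n^{1+o(1)} .
\label{birth}
\end{equation}
Since $q_n(i)\le e^{-y_n(i)}$,
\begin{equation}
\sum_{i:\,y_n(i)>5L}q_n(i)\,y_n(i)^p\le n^{-3},\qquad 0\le p\le3 .
\label{tail}
\end{equation}
Together with $y_n\ge-L$, this gives $v_n\le CL^2$. Next, $q_n(n)\le1/n$ gives $Z_n\ge1/\theta_n\ge L-h_n\ge cL$. From eqs.~(\ref{gain}) and (\ref{Zv}) we then get
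\begin{equation}
v_n\ge c/n,\qquad cnv_n\le Z_n\le CnL^2 .
\label{crude}
\end{equation}
This proves the upper bound in (\ref{birth}). For the lower bound we must exclude a very small heat capacity, which would occur if the values $z_n(i)$ had a wide gap just above their mean. We do so in three steps.

{\em Step 1: $Z_n$ cannot jump upwards.} We show that
\begin{equation}
Z_n\le Z_{n-1}+CL^2 .
\label{jump}
\end{equation}
If $\theta_nL$ exceeds a small fixed constant, then $Z_n\le CL$ and we are done. Otherwise we use
\[
v_n=\tfrac12\sum_{i,j}q_n(i)q_n(j)\,(z_n(i)-z_n(j))^2 .
\]
By (\ref{tail}) and (\ref{crude}), pairs involving a rank with $y_n>5L$ contribute at most $n^{-3}(1+v_n)\le v_n/n$. The other ranks satisfy $q_{n-1}\ge(1-C\theta_nL)q_n$, and their values of $z_{n-1}$ are at least as far apart as their values of $z_n$. Therefore $v_{n-1}\ge(1-C\theta_nL-1/n)v_n$. By (\ref{schedule}) and (\ref{Zv}),
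\[
Z_{n-1}\ge\Big(1-C\theta_nL-\frac Cn\Big)\frac{v_n}{\delta_n}-CL\ge Z_n-CL^2,
\]
where we used $\theta_nv_n\le C\delta_n$ and $v_n\le CL^2$.

{\em Step 2: consecutive signals stay close.} For large $i$ and all $n\ge i$,
\begin{equation}
\frac{z_n(i)}{z_n(i-1)}\le1+\frac{C\ln^4i}{Z_i}.
\label{spacing}
\end{equation}
Since $F_Z(z)/z$ decreases with $z$, the ratio does not increase with $n$, and we may take $n=i$. Let $x=z_i(i-1)$ and $d=Z_i-x$. Then eq.~(\ref{rec}) reads $Z_{i-1}=x+\ln(Z_i/d)$. If $d\ge1$, it follows that $d\le Z_i-Z_{i-1}+\ln Z_i$. So $d\le C\ln^2i$ in every case. Moreover $x\ge1$, since otherwise $Z_{i-1}\le1-\ln(1-1/Z_i)$, whereas $Z_n\to\infty$. Thus $Z_i\le x(1+d)$ and $d/x\le d(1+d)/Z_i$, which is (\ref{spacing}).

{\em Step 3: a lower bound on the heat capacity.} Put
\[
V=e^{h_n}=n^{\nu+o(1)},\qquad W=\min_{V/6\le i\le8V}Z_i .
\]
We claim that
\begin{equation}
v_n\ge\min\Big\{\frac12,\ \frac{cW}{VL^{14}}\Big\}.
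\label{vlow}
\end{equation}
Suppose $v_n<1/2$. The ranks with $|y_n|\le1$ then carry at least half of the mass, and each has probability at most $e/V$. So the last rank $k$ with $y_n(k)\le1$ exceeds $V/6$. A rank with $y_n\le2$ has probability at least $e^{-2}/V$, so it is at most $e^2V$, and it has $z_n\le L+2$. By (\ref{spacing}),
\[
z_n(i+1)-z_n(i)\le CL^5/W
\]
whenever $i\ge k$ and $y_n(i)\le2$.

If $W\ge L^6$, at least $cW/L^5$ ranks therefore have $1<y_n\le2$. Each contributes at least $e^{-2}/V$ to $v_n$, and (\ref{vlow}) follows. If $W<L^6$, we use $z_n(k+1)>1$ and (\ref{spacing}) to get $z_n(k)\ge c/L^4$. The ranks $1$ and $k$ alone then give
\[
v_n\ge\frac{m_n^2+(z_n(k)-m_n)^2}{eV}\ge\frac{c}{VL^8}\ge\frac{cW}{VL^{14}} .
\]

To conclude, let $\sigma=\liminf\ln Z_n/\ln n$, which lies in $[0,1]$. We have $W\ge n^{\nu\sigma-o(1)}$, so (\ref{crude}) and (\ref{vlow}) give
\[
\sigma\ge\min\{1,\ 1-\nu+\nu\sigma\}.
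\]
As $\nu<1$, this forces $\sigma=1$, and (\ref{birth}) is proved.

\subsection{Energies and temperature}

Define
\[
T_n=\prod_{n_0<s\le n}\Big(1+\frac1{Z_s}\Big),\qquad E_n(i)=T_nz_n(i).
\]
By eq.~(\ref{rec}), $z_{s-1}\ge(1+1/Z_s)z_s$. So $E_n(i)$ is nonincreasing in $n$, and has a limit $E(i)$. Whenever $z_s(i)\le Z_s/2$, the bound $-\ln(1-x)\le x+x^2$ gives $E_{s-1}-E_s\le E_s^2/(T_sZ_s^2)$, and hence
\begin{equation}
\frac1{E_s(i)}-\frac1{E_{s-1}(i)}\le\frac1{T_sZ_s^2}.
\label{drift}
\end{equation}
At all other times, which include the time of birth, $1/E_s(i)\le2/(T_sZ_s)$. Summing (\ref{drift}) from the last such time, we find for $n\ge i>n_0$
\[
\frac1{Z_i}\le\frac{T_i}{E_n(i)}\le\sup_{s\ge i}\frac2{Z_s}+\sum_{s>i}\frac1{Z_s^2}.
\]
By (\ref{birth}), therefore,
\begin{equation}
E_n(i)=T_i\,i^{1+o(1)}
\label{ET}
\end{equation}
as $i\to\infty$, uniformly in $n\ge i$.

The entropy now determines $T_n$. Since $q_n(1)\ge1/V$, at most $eV$ ranks have $z_n\le1$. Thus $z_n(i_+)>1$ for $i_+=\lceil3V\rceil$. On the other hand, let $N$ ranks have $z_n\le2L$. The others have total mass at most $1/n$, so $h_n\le\ln2+\ln N+L/n$. Thus $z_n(i_-)\le2L$ for $i_-=\lceil V/3\rceil$. Writing $t_n=\ln T_n/\ln n\ge0$ and using (\ref{ET}), these two facts become
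\[
(\nu+o(1))(1+t_{i_-})\le t_n\le(\nu+o(1))(1+t_{i_+}).
\]
The upper inequality shows by induction that $t_n$ is bounded. Taking upper and lower limits then gives $t_n\to\nu/(1-\nu)=\kappa$. By (\ref{ET}), $E_n(i)=i^{\alpha+o(1)}$.

Finally, we show that the energies freeze. Fix $\beta\in(\nu,1)$ and let $i\le n^\beta$. For $s>n$ we have $E_s(i)\le n^{\alpha\beta+o(1)}\le T_sZ_s/2$, so (\ref{drift}) applies. Its right side sums over $s>n$ to $n^{-\alpha+o(1)}$. Hence
\begin{equation}
z_n(i)=(1+O(n^{-c}))\,E(i)/T_n\qquad(i\le n^\beta).
\label{freeze}
\end{equation}
(Both sides vanish for a signal tied with the first one.) The weights $e^{-z_n(i)}$ and $e^{-E(i)/T_n}$ thus agree up to a factor $1+o(1)$ while $z_n(i)\le3L$, a range that ends well before $n^\beta$. Beyond it, both are below $n^{-2}$ by monotonicity. We have proved:

\begin{theorem}
Under (\ref{schedule}), for every initial code there are energies $E(i)=i^{\alpha+o(1)}$ and temperatures $T_n=n^{\kappa+o(1)}$ such that the solution of (\ref{problem}) satisfies
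\[
\sum_{i\le n}\Big|q_n(i)-\frac{e^{-E(i)/T_n}}{\sum_{j\le n}e^{-E(j)/T_n}}\Big|\to0 .
\]
Moreover, $z_n(i)=(i/n^\nu)^\alpha n^{o(1)}$ uniformly in $n_0<i\le n$.
\end{theorem}

In particular, for any $0<\eta<\nu$, the first $n^{\nu-\eta}$ signals become equiprobable, while all signals beyond rank $n^{\nu+\eta}$ eventually carry less than $\exp(-n^\eta)$ together.

\section{The emergence of a compressed exponential}

Theorem 1 leaves a factor $n^{o(1)}$ undetermined. Its sharp form would be
\begin{equation}
\sum_{i\le n}\Big|q_n(i)-\frac{e^{-(i/r_n)^\alpha}}{\Gamma(2-\nu)\,r_n}\Big|\to0,
\label{law}
\end{equation}
where the scale
\[
r_n=e^{h_n-1+\nu}/\Gamma(2-\nu)
\]
is fixed by the entropy. The difficulty is a delayed feedback. The birth value $Z_n$ depends on $v_n$, which depends in turn on the birth values at times near $n^\nu$. We compute this feedback to first order and show that it damps small perturbations.

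\subsection{The trajectory of a signal}

Running eq.~(\ref{rec}) backwards, with $Z_s=z_s(s)$, shows that every positive, strictly decreasing distribution on $n$ signals arises from the one-signal code through a unique sequence $Z_2,\dots,Z_n$. This correspondence is continuous in both directions. We call the numbers $\phi_s$ defined by
\[
Z_s=\frac{s}{\kappa(1+\phi_s)}
\]
the {\em history} of the code.

For small $\eps>0$, we say that a history is {\em $\eps$-regular at time $n$} if $|\phi_s|\le\eps$ for $L\le s<n$ and $|\phi_n|\le1/2$. Earlier steps play no role. Let $f$ be any measurable function on $\mathbb R$ with $|f|\le\eps$ that equals $\phi_s$ on $(\ln(s-1),\ln s]$ for $L\le s<n$. We write $\R$ for any quantity with
\[
|\R|\le\eps\,\omega(\eps)+o(1).
\]
Here $\omega(\eps)\to0$ as $\eps\to0$, and $o(1)\to0$ as $n\to\infty$ at fixed $\eps$, uniformly in the history, in $f$ and in the rank.

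We shall prove that there are a constant $c_\nu$ and an integrable function $j$ on $(0,\infty)$, decaying exponentially at infinity, such that for every $\eps$-regular history and $L\le i\le n/L$,
\begin{align}
\frac{\ln z_n(i)}{\alpha}={}&\ln i-\nu L+c_\nu-\nu\int_{\ln i}^{L}f(x)\,dx\nonumber\\
&-\int_0^\infty j(u)f(\ln i+u)\,du+\R .
\label{linear}
\end{align}

Put $\rho_s=\kappa z_s(i)/s$. Then $\rho_i=1/(1+\phi_i)$, and eq.~(\ref{rec}) becomes
\begin{equation}
\rho_{s-1}-\rho_s=\frac{\rho_s-\kappa\ln(1-(1+\phi_s)\rho_s)}{s-1}.
\label{rho}
\end{equation}
For $0<\rho<1$ define $b(\rho)=\rho-\kappa\ln(1-\rho)$ and
\[
\Psi(\rho)=\int_\rho^1\frac{dx}{b(x)},\qquad\psi(\rho)=\frac{\kappa\rho}{(1-\rho)b(\rho)} .
\]
The function $\Psi$ maps $(0,1)$ onto $(0,\infty)$, and measures the logarithmic age of an unperturbed signal. As $\rho\to0$,
\begin{equation}
\Psi(\rho)=-\alpha^{-1}\ln\rho+{\rm const}+O(\rho)
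\label{Psi}
\end{equation}
and $\psi(\rho)=\nu+O(\rho)$. We set $j(\Psi(\rho))=\psi(\rho)-\nu$ and $j_1(\Psi(\rho))=\rho\psi(\rho)$. Both functions decay exponentially at infinity. They are integrable at $0$ because $\psi/b=O\big((1-\rho)^{-1}\ln^{-2}(1-\rho)\big)$ near $\rho=1$.

Equation (\ref{rho}) is singular at birth, so we treat that stage separately. Let $a=\eps\sqrt{\ln(1/\eps)}$, and let $s_1$ be the first time with $\rho_s\le1-a$. For $i<s<s_1$, the numerator in (\ref{rho}) is at least $\kappa\ln(1/2a)$, while $\rho$ decreases by at most $3a$ in total. Hence $\ln((s_1-1)/i)\le Ca/\ln(1/a)$. The step to $s_1$ has size $O_\eps(1/i)$, and $\Psi(1-a)\le Ca/\ln(1/a)$. Since $a/\ln(1/a)=o(\eps)$,
\begin{equation}
\ln(s_1/i)=\R,\qquad\Psi(\rho_{s_1})=\R .
\label{layer}
\end{equation}

For $s_1<s<n$ we have $1-\rho_s\ge a\gg\eps$, and we may expand the logarithm in (\ref{rho}). The numerator equals
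\[
b(\rho_s)\big[1+\phi_s\psi(\rho_s)\big(1+O(\eps\rho_s/a)\big)\big].
\]
Also $\rho_{s-1}-\rho_s=O_\eps(\rho_s/s)$ and $\Psi''=O_\eps(\rho^{-2})$ in this range. So $u_s=\Psi(\rho_s)$ satisfies
\begin{align}
\frac{u_s-u_{s-1}}{\ln s-\ln(s-1)}={}&1+\nu\phi_s+\phi_sj(u_s)\nonumber\\
&+O(\eps^2/a)\,j_1(u_s)+O_\eps(1/s).
\label{clock}
\end{align}
Since $\psi\le C/a$, the right side is $1+O(\eps/a)+o(1)$.

Regard $u_s$ as a step function of $\ln(s/i)$, and let first $n\to\infty$ and then $\eps\to0$. By (\ref{layer}) and the last bound, this function tends to the identity locally uniformly, and its difference quotients tend uniformly to $1$. It follows that $j(u_s)$ and $j_1(u_s)$, extended by zero, tend to $j$ and $j_1$ in $L^1(0,\infty)$. On compact intervals this is continuity. Near $0$ and $\infty$, the change of variable to $u$ bounds their absolute integrals by twice the corresponding tails of $\int|j|$ and $\int j_1$, plus $o(1)$. Summing (\ref{clock}) therefore gives
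\[
u_{n-1}=\ln\frac ni+\nu\int_{\ln i}^Lf+\int_0^\infty j(u)f(\ln i+u)\,du+\R .
\]
As $n/i\ge L$, we have $\rho_{n-1}\to0$, so the last step changes $\ln\rho$ by $O(1/n)$. Equation (\ref{Psi}) and $1-1/\alpha=\nu$ now give (\ref{linear}).

\subsection{The response of the heat capacity}

We keep an $\eps$-regular history, and let $r$ be the first rank with $z_n(r)\ge1$. By (\ref{linear}), $\ln r=(\nu+O(\eps))L$. Define
\begin{align*}
\xi(u)={}&\nu\int_0^uf(\ln r+x)\,dx\\
&-\int_0^\infty j(x)\,[f(\ln r+u+x)-f(\ln r+x)]\,dx .
\end{align*}
Then $|\xi(u)|\le C\eps(1+|u|)$. Because $j$ is integrable, $\xi$ has a modulus of continuity independent of $f$. Comparing the ranks $r-1$ and $r$ in (\ref{linear}) shows that $\ln z_n(r)=\R$. Thus, for $L\le i\le n/L$,
\[
\alpha^{-1}\ln z_n(i)=u+\xi(u)+\R,\qquad u=\ln(i/r).
\]

Consider $S_p=r^{-1}\sum_iz_n(i)^pe^{-z_n(i)}$ for $p=0,1,2$. Ranks below $L$ contribute $O(L/r)$, and ranks above $n/L$ have $z_n\ge n^c$. The remaining terms form a Riemann sum. With $g_p(u)=\exp(p\alpha u-e^{\alpha u})$, we obtain
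\begin{align*}
S_p&=\int e^ug_p(u+\xi(u))\,du+\R\\
&=\frac{\Gamma(p+1/\alpha)}{\alpha}+\int e^ug_p'(u)\,\xi(u)\,du+\R .
\end{align*}
Both equalities hold uniformly, because $e^ug_p^{(d)}(u+w)$, $d\le2$, has an exponentially decaying majorant for $|w|\le1+|u|/2$. The same majorant gives
\begin{equation}
\frac1r\sum_{i\le n}\big|e^{-z_n(i)}-e^{-(i/r)^\alpha}\big|=O(\eps)+o(1).
\label{TV}
\end{equation}
Since $H(q_n)=\ln(rS_0)+S_1/S_0$, we also have
\begin{equation}
H(q_n)=\ln(r\Gamma(2-\nu))+1-\nu+O(\eps)+o(1).
\label{Hr}
\end{equation}

Expanding $v_n=S_2/S_0-(S_1/S_0)^2$ gives
\[
v_n=\frac1\alpha+\int G(u)\xi(u)\,du+\R,
\]
where $G$ is a fixed linear combination of the functions $e^ug_p'(u)$. Two moments of $G$ can be read from the integrals defining it. A constant $\xi$ multiplies them all by the same factor, so $\int G=0$. The choice $\xi=tu$ replaces $\alpha$ by $\alpha(1+t)$, so $\int uG=-1/\alpha$. Put
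\[
K(u)=\alpha\,(G*j)(u)-\kappa\int_u^\infty G(x)\,dx .
\]
This kernel is smooth, and it decays exponentially together with its derivatives. Substituting $\xi$ and integrating by parts, we conclude that
\begin{equation}
\alpha v_n=1-\int K(u)f(\ln r+u)\,du+\R,\qquad\int K=\nu .
\label{response}
\end{equation}

\subsection{Unicity and stability of the profile}

We return to the solutions of (\ref{problem}). If $\phi_n\to0$, then (\ref{TV})--(\ref{response}) apply with every $\eps$. They give the law (\ref{law}), together with $v_n\to1-\nu$.

{\em Unicity.} Suppose that $v_n$ has a limit $v\in[0,\infty]$. By (\ref{Zv}) and (\ref{birth}), $n/Z_n\to\nu/v$, and so $\ln T_n/\ln n\to\nu/v$. Theorem 1 forces $\nu/v=\kappa$, that is, $\phi_n\to0$.

Suppose instead that the code has a {\em nondegenerate profile}, meaning that $q_n(\lceil xr_n\rceil)/q_n(1)$ has a limit in $(0,1)$ for each $x>0$. By (\ref{freeze}), $E(\lceil xr_n\rceil)/T_n$ has a finite positive limit. A monotone function with this property, along a sequence with $r_n\to\infty$ and $r_{n+1}/r_n\to1$, is regularly varying (\cite{BGT}, Sec.~1.10). By Theorem 1 its index is $\alpha$. So $z_n(\lceil xr_n\rceil)$ tends to a multiple of $x^\alpha$, and Potter's bound (\cite{BGT}, Sec.~1.5) gives $z_n(i)\ge E(i)/T_n\ge ci/r_n$ for $i\ge r_n$. By dominated convergence $v_n$ converges, and we are in the previous case.

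{\em The feedback equation.} Let $\ell$ be the piecewise linear function with $\ell(\ln n)=\ln r_n$, constant on $(-\infty,0]$. Its slope tends to $\nu$. Define
\[
Af(\tau)=\int K(u)f(\ell(\tau)+u)\,du .
\]
Consider a step of (\ref{problem}) at which the history is $\eps$-regular. By (\ref{Hr}), $\ln r=\ell(L)+O(\eps)+o(1)$. Since $K'$ is integrable, we may replace $\ln r$ by $\ell(L)$ in (\ref{response}). By (\ref{Zv}), $1+\phi_n=(1+o(1))/(\alpha v_n)$. Therefore
\begin{equation}
\phi_n=Af(\ln n)+\R .
\label{feedback}
\end{equation}

The kernel $K$ need not be positive, so $\int K<1$ does not make $A$ a contraction. However, each application stretches a perturbation, and a high power does contract. To see this, let $A_0$ be the operator with $\ell(\tau)=\nu\tau$, and for $k\ge1$ put
\[
M_d(k)=\sup_{|f|\le1}\|(A_0^kf)^{(d)}\|_\infty<\infty .
\]
Differentiating under the integral sign gives the two bounds
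\begin{align*}
M_d(k+1)&\le\nu^d\|K\|_1M_d(k),\\
M_d(k+1)&\le\nu^{d+1}M_d(k)+\nu^d\|uK\|_1M_{d+1}(k),
\end{align*}
the second by the mean value theorem and $\int K=\nu$. For large $d$, the first bound shows that $M_d(k)\to0$ as $k\to\infty$. The second carries this down to $d=0$. We fix $k$ with $M_0(k)\le1/8$.

To pass to $A$, note that $\ell(\tau+u)-\ell(\tau)\to\nu u$ locally uniformly as $\tau\to\infty$. The innermost integral in $A^lf$ is Lipschitz, with constant $\|K'\|_1\|f\|_\infty$. Hence, for each $l\ge1$,
\begin{equation}
A^lf(\tau)=A_0^l[f(\ell^{\circ l}(\tau)+\cdot)](0)+o(1)\|f\|_\infty,
\label{iterate}
\end{equation}
where $\ell^{\circ l}(\tau)\sim\nu^l\tau$ is the $l$-th iterate. In particular, $|A^kf(\tau)|\le\|f\|_\infty/4$ for large $\tau$. Also, the values of $f$ at a diverging distance from $\ell^{\circ l}(\tau)$ have a vanishing effect on $A^lf(\tau)$.

{\em Stability.} Let the initial code have a history with $|\phi_s|<\eps_0\le\eps$ for $2\le s\le n_0$. We prove by induction that $|\phi_n|\le\eps$ for all $n$. In this argument $o(1)$ refers to $n_0\to\infty$, uniformly in $n>n_0$.

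Assume the bound before time $n$. By (\ref{Zv}) and (\ref{response}), the trial values $\phi_n=\pm1/2$ would produce the entropy gains
\[
(1\pm\tfrac12)(1+O(\eps)+o(1))\,\nu/n .
\]
These lie on opposite sides of $\delta_n$. By continuity and the uniqueness of $Z_n$, the true value satisfies $|\phi_n|\le1/2$, so (\ref{feedback}) applies.

Take $f=\phi_s$ on $(\ln(s-1),\ln s]$ for $2\le s<n$, and $f=0$ elsewhere. The residual $\Delta=f-Af$ is bounded by $C\eps$. On $(\ln n_0,\ln(n-1)]$ it equals $\R$, by (\ref{feedback}) at earlier times and the Lipschitz continuity of $Af$. On $(-\infty,\ln n_0]$ it is bounded by $C\eps_0+o(1)$, because there $\ell\le(\nu+o(1))\ln n_0$. Now
\[
Af=A^kf+\sum_{l=1}^{k-1}A^l\Delta .
\]
At $\tau=\ln n$, the values of $\Delta$ beyond $\ln(n-1)$ contribute $o(1)$, by (\ref{iterate}). Consequently
\begin{equation}
|\phi_n|\le\eps/4+C\eps\,\omega(\eps)+C\eps_0+o(1).
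\label{close}
\end{equation}
We choose $\eps$ so small that $C\omega\le1/8$ on $(0,2\eps]$, then $\eps_0$ small, and then $n_0$ large. This closes the induction.

Suppose now that $\bar\eps=\limsup|\phi_n|>0$. Repeat the estimate with $2\bar\eps$ in place of $\eps$, setting $f=0$ up to the last time at which $|\phi_s|>2\bar\eps$. By (\ref{iterate}), a fixed initial period has no effect as $n\to\infty$, so the term $C\eps_0$ is absent from (\ref{close}). We get $\bar\eps\le2\bar\eps\,(1/4+1/8)$, a contradiction. Hence $\phi_n\to0$.

The initial codes just considered form an open subset of the codes of entropy $h_{n_0}$. This subset is not empty. By (\ref{linear}) and (\ref{Hr}), a small constant history $\phi_s\equiv\phi$ has entropy
\[
\frac{\nu(1+\phi)}{1+\nu\phi}\ln n_0+O(1).
\]
For large $n_0$, the values $\phi=\pm\eps_0/2$ give entropies on opposite sides of $h_{n_0}$, and an intermediate value gives $h_{n_0}$ exactly. In summary:

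\begin{theorem}
Assume (\ref{schedule}). The law (\ref{law}) holds, and $v_n\to1-\nu$, in each of the following cases.

(a) The initial code is arbitrary, and either $v_n$ has a limit in $[0,\infty]$ or the code has a nondegenerate profile.

(b) The initial size $n_0$ is large enough, and the history of the initial code satisfies $\max_{s\le n_0}|\phi_s|<\eps_0$, where $\eps_0>0$ does not depend on $n_0$. These codes form a nonempty open set among those of entropy $h_{n_0}$.
\end{theorem}

For the symmetric coders with $h_n=\frac12\ln2n$, the limit law is the half-Gaussian
\[
q_n(i)\approx\sqrt{\frac{e}{2n}}\;\exp\Big(-\frac{\pi e\,i^2}{8n}\Big).
\]

\subsection{Other divergences}

Let us replace $D$ in (\ref{problem}) by the R\'enyi divergence of order $\gamma\in(0,\infty)$, $\gamma\ne1$. It is an increasing function of
\[
\Phi(q)=\frac1{\gamma-1}\sum_{i<n}q_{n-1}(i)^\gamma q(i)^{1-\gamma},
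\]
which is convex in $q$. Define $q_n$ by eq.~(\ref{rec}) with a factor $1/\gamma$ before the logarithm, choosing $Z_n$ as before. Then $(q_{n-1}/q_n)^\gamma$ is proportional to $1-\theta_ny_n$. The tangent plane of $\Phi$ at $q_n$ bounds $\Phi(q)-\Phi(q_n)$ from below by a positive multiple of $D(q\|q_n)+H(q)-h_n$. So $q_n$ is again the unique minimizer.

We need a substitute for (\ref{gain}). Dropping the index $n$, write $q_{n-1}=q\,w(\theta y)/\langle w\rangle$, with $w(x)=(1-x)^{1/\gamma}$. Since $\theta\le C/L$, the argument $\theta y$ lies in a fixed interval $[-C,1]$. On it, $w(x)=1-x/\gamma+O(x^2)$ and $x(1-w(x))\asymp x^2$. Averaging $y$ under $q_{n-1}$ gives
\[
\delta=D(q_{n-1}\|q)+\langle y(1-w)\rangle/\langle w\rangle,
\]
whence $\theta v\le C\delta$. Next, $\langle w\rangle=1+O(\theta^2v)$, and the $\chi^2$ bound gives $D(q_{n-1}\|q)=O(\theta^2v)$. So $\delta\asymp\theta v$ and $v\ge c/n$. Then (\ref{tail}) gives $\langle|y|^3\rangle\le CLv$, and therefore $\gamma\delta=\theta v(1+O(\theta L))$. This yields
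\[
\gamma Z_n=v_n/\delta_n+O(L).
\]
The same expansion holds for the trial steps of Sec.~IV\,C, where $\theta=O(1/n)$ and $v\asymp1$. Moreover, $q_{n-1}\ge(1-C\theta L)q$ wherever $y\le5L$, as required in Step 1.

These are the only consequences of (\ref{tilt}) and (\ref{gain}) used in Secs.~III and IV. The variables $\gamma z_n$ and $\gamma Z_n$ obey the original recursion (\ref{rec}) exactly. We therefore define $T_n$ and $\phi_n$ with $\gamma Z_n$ in place of $Z_n$, and only constants such as $c_\nu$ change.

\begin{theorem}
With these definitions, Theorems 1 and 2 hold for the R\'enyi divergence of every order $\gamma\in(0,\infty)$, with the same exponents and the same limit law.
\end{theorem}

This includes minimization of the Hellinger distance and of the $\chi^2$ divergence.

\section{Discussion}

A growing code can gain entropy by using its new signal, or by levelling the probabilities of the old ones. The rule (\ref{rescale}) allows only the first option. When both are allowed, the $MDIP$ relies on the second. Under regular entropy growth, this has three consequences for every initial code:
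\begin{itemize}
\item A new signal enters with probability $\exp(-n^{1+o(1)})$, and only $n^{\nu+o(1)}$ of the $n$ signals are in effective use.
\item The evolution remains path dependent. What it asymptotically preserves are the ratios $z_n(i)/z_n(j)$, while the ratio of any two fixed probabilities tends to $1$.
\item The total Kullback-Leibler cost is finite, since by (\ref{gain}) and (\ref{birth}) step $n$ costs at most $n^{-2+o(1)}$. Along the truncations of Zipf's law the cost is $\ln U_n$, which diverges.
\end{itemize}

Zipf's law thus does not follow from entropy growth and stepwise minimum discrimination alone. The preservation of probability ratios used in \cite{CFS} is a separate hypothesis about how a code is inherited. It may be supported on other grounds, such as the conditional entropy argument of \cite{CSS}, and our results do not concern its consequences.

Two questions remain open. We have not excluded that, for some initial codes, the heat capacity oscillates forever, so that Theorem 1 holds without a limit profile. We have also not treated entropy that arrives in bursts, or signals that arrive in large batches. Such regimes lie outside our assumptions, and might bring the same principle closer to the statistics of natural language.

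\end{document}
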